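# Random solutions of integer multilevel Toeplitz systems can be approximated in nearly linear time, whatever the condition number

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix $d$, and let $T$ be any invertible $d$-level Toeplitz matrix of order $N=n^d$ with $b$-bit integer entries. We show that if $p$ is drawn uniformly from a ball, then, with probability tending to one as $N\to\infty$, a deterministic algorithm recovers $p$ from $Tp$ with relative error $\varepsilon$ in $N((b+\log N)/\varepsilon)^{O(1)}$ bit operations. Nothing is assumed about a symbol, definiteness, or the condition number. The main tool is an inequality, valid for all matrices, that compares the best block diagonal solver with the best solver. It also applies to Gaussian trigonometric polynomials in $d$ variables, sampled with Gaussian noise at arbitrary knots. The least possible mean square error is attained up to an additive $\eta$ per coefficient, using one FFT and a cost per knot and coefficient that is polynomial in $1/\eta$ and in the logarithm of the signal-to-noise ratio. In explicit parameter ranges, the data precision and the block size are shown to be of optimal order.

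**Key words.** condition number, average case, multilevel Toeplitz matrix, nonuniform sampling, approximate inverse, nearly linear time

**AMS subject classifications.** 65F35, 65F05, 15B05, 65T50, 94A20

## 1. The general setting

Let $A$ be a complex $r\times N$ matrix. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_{\rm F}$ for the Frobenius norm, and $s_1(A)\ge\dots\ge s_N(A)$ for the square roots of the eigenvalues of $A^*A$. Balls are centered at the origin.

Böttcher and Potts [3] observed that $\|A^{-1}\|$ disappears from the perturbation theory of $Ap=y$ when $p$ and its perturbation are drawn at random from balls. They applied this to multilevel Toeplitz systems and to nonuniform sampling. Their estimate does not say how to find $p$, and it can hold even when half of the singular values vanish. We ask whether a random $p$ also removes the condition number from the *cost* of finding $p$.

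For multilevel Toeplitz matrices with integer entries and any fixed relative accuracy, it does so completely (Theorem 3.3). For noisy samples at arbitrary knots, one comes within a small additive error of the best reconstruction at a cost in which the geometry of the knots plays no role (Theorem 4.1).

It is convenient to introduce a noise level $\sigma>0$ even when the data are exact. Let $y=Ap+\sigma v$, where $p$ and $v$ are independent, with mean zero and identity covariance. The mean square error of a linear solver $S$ is
$$R(S)=\mathbb E\|Sy-p\|^2=\|SA-I\|_{\rm F}^2+\sigma^2\|S\|_{\rm F}^2. \tag{1.1}$$
Its minimum, attained at $S=A^*(AA^*+\sigma^2I)^{-1}$, is
$$\mathcal E=\sum_{i=1}^N\frac{\sigma^2}{\sigma^2+s_i(A)^2}. \tag{1.2}$$
If $p$ and $v$ are standard complex Gaussian vectors, this solver gives the conditional expectation of $p$, so no nonlinear method does better.

Now let $\mathcal B$ be a partition of the column indices, and assign each row to one set $B\in\mathcal B$. The rows assigned to $B$ form a matrix $A_B$. It consists of the diagonal block $D_B$, with columns in $B$, and the off-diagonal block $C_B$, with the remaining columns. We call $S$ block diagonal if it computes the unknowns in each $B$ from the data assigned to $B$. Completing the square shows that the best such $S$ has the blocks
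$$S_B=D_B^*(A_BA_B^*+\sigma^2I)^{-1}. \tag{1.3}$$
We call it the *block solver* and denote its error (1.1) by $\mathcal E_{\rm bl}$. If $X_B$ consists of the rows of $SA-I$ with indices in $B$, then $X_BX_B^*+\sigma^2S_BS_B^*=I-S_BD_B\le I$. Hence
$$\mathcal E_{\rm bl}=N-\sum_B\operatorname{tr}S_BD_B,\qquad \|S\|\le\frac1\sigma,\qquad \|SA-I\|^2\le|\mathcal B|. \tag{1.4}$$

Minimizing a Frobenius norm over a sparsity pattern is a classical idea [10]. It is usually justified by the decay of the inverse, which calls for a bandwidth growing like a power of the condition number [7]. In a different setting, that of discrete models on amenable graphs with side information, local estimators were shown to be nearly optimal in [8]. The following inequality needs no hypothesis on $A$.

**THEOREM 1.1.** *For every $A$, every $\sigma>0$, and every partition,*
$$\mathcal E\le\mathcal E_{\rm bl}\le\mathcal E+2\beta,\qquad \beta=\sum_{B\in\mathcal B}\sum_i\frac{s_i(C_B)^2}{\sigma^2+s_i(C_B)^2}.$$

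*Proof.* The first inequality is clear. For the second, scale so that $\sigma=1$, and put $\varphi(X)=\operatorname{tr}(I+X^*X)^{-1}$. Then $\mathcal E=\varphi(A)$. Let $D$ and $G$ be block diagonal with blocks $D_B$ and $G_B=(I+C_BC_B^*)^{-1/2}$. We have
$$\beta=\|G(A-D)\|_{\rm F}^2=\operatorname{tr}(I-G^2).$$
If $S$ is block diagonal and $S_B=S_B'G_B$, the contribution of $B$ to (1.1) is
$$\|S_BD_B-I\|_{\rm F}^2+\|S_BC_B\|_{\rm F}^2+\|S_B\|_{\rm F}^2=\|S_B'G_BD_B-I\|_{\rm F}^2+\|S_B'\|_{\rm F}^2.$$
Minimizing and using (1.2), we get $\mathcal E_{\rm bl}=\varphi(GD)$.

We first compare $GD$ with $GA$. The function $f(t)=t^2+(1+t^2)^{-1}$ is convex on $\mathbb R$, since $f''(t)=2+(6t^2-2)(1+t^2)^{-3}\ge0$. The trace of a convex function is convex on Hermitian matrices [5], and
$$\operatorname{tr}f\begin{pmatrix}0&X\\X^*&0\end{pmatrix}=2\big(\varphi(X)+\|X\|_{\rm F}^2\big)+r-N.$$
So $\varphi(X)+\|X\|_{\rm F}^2$ is convex in $X$. It is also unchanged when, for each $B$, the rows and columns belonging to $B$ are multiplied by a common sign. The average of $GA$ over all choices of signs is $GD$. Therefore
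$$\varphi(GD)\le\varphi(GA)+\|GA\|_{\rm F}^2-\|GD\|_{\rm F}^2=\varphi(GA)+\beta.$$

Next we compare $GA$ with $A$. Write $I-G^2=\int_0^1Q_t\,dt$, where $Q_t$ is the spectral projection of $I-G^2$ for $(t,1]$. The trace of the inverse is convex on positive definite matrices, so
$$\varphi(GA)\le\int_0^1\operatorname{tr}\big(I+A^*(I-Q_t)A\big)^{-1}dt.$$
The matrix $(I+A^*(I-Q_t)A)^{-1}-(I+A^*A)^{-1}$ lies between $0$ and $I$ and has rank at most $\operatorname{rank}Q_t$. Thus
$$\varphi(GA)\le\varphi(A)+\int_0^1\operatorname{tr}Q_t\,dt=\varphi(A)+\beta.\qquad\square$$

A neglected singular value therefore costs at most two of the $N$ unknowns, however large it is. By the Eckart–Young theorem, every matrix $C'$ of the same size as $C_B$ gives the bound
$$\sum_i\frac{s_i(C_B)^2}{\sigma^2+s_i(C_B)^2}\le\operatorname{rank}C'+\frac{\|C_B-C'\|_{\rm F}^2}{\sigma^2}. \tag{1.5}$$

To pass from means to probabilities we use concentration on the sphere [13]. For $N\ge2$, a 1-Lipschitz function on the unit sphere of $\mathbb C^N$ exceeds its mean by $t$ with probability at most $e^{-Nt^2/2}$. So if $p$ is uniform in a ball and $X\ne0$ is a matrix, then
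$$\mathbb P\left(\frac{\|Xp\|}{\|p\|}>\frac{\|X\|_{\rm F}}{\sqrt N}+t\right)\le\exp\left(-\frac{Nt^2}{2\|X\|^2}\right). \tag{1.6}$$

## 2. The off-diagonal blocks

From now on $d$ is fixed. The positive constants $c_d$, which may change from line to line, and the constants in $O(\cdot)$ depend only on $d$. Put
$$\Gamma=\{0,\dots,n-1\}^d,\qquad N=n^d,\qquad \omega^\xi=e^{2\pi{\rm i}\xi/n},\qquad F=N^{-1/2}(\omega^{\nu\cdot k})_{\nu,k\in\Gamma}.$$
We consider $d$-level Toeplitz matrices and weighted sampling matrices,
$$T=(t_{j-k})_{j,k\in\Gamma},\qquad U=\big(\gamma_je^{2\pi{\rm i}k\cdot x_j}\big)_{1\le j\le r,\ k\in\Gamma}.$$
The numbers $t_u,\gamma_j\in\mathbb C$ and the knots $x_j\in\mathbb R^d/\mathbb Z^d$ are arbitrary. The frequency set $\{-M,\dots,M\}^d$ of [3] corresponds to $n=2M+1$ and unimodular $\gamma_j$.

We apply Section 1 to
$$A=FTF^*\qquad\text{or}\qquad A=UF^*. \tag{2.1}$$
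Since $F$ is unitary, this changes neither the singular values nor the distributions under consideration. The columns of $A$ are indexed by $\nu\in\Gamma$. Each row has a position $\xi\in(\mathbb R/n\mathbb Z)^d$, namely its index in the first case and $nx_j$ in the second.

Given an integer $L\le n$, split $\{0,\dots,n-1\}$ into consecutive intervals of $L$ points, joining the remainder to the last one. If $L>n$, take a single interval. The cell of an interval $J$ is $\widetilde J=J+[-\frac12,\frac12)$. Let $\mathcal B$ consist of the boxes $B=J_1\times\dots\times J_d$, and assign to $B$ the rows with positions in $\widetilde J_1\times\dots\times\widetilde J_d$. Each interval has at most $2L$ points, and $|\mathcal B|\le\max(1,N/L^d)$.

For $d=1$, the low numerical rank of the blocks $C_B$ is the basis of the solvers in [6], [16], [22]. The first lemma is a version of the rational approximation argument going back to Zolotarev; see [1].

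**LEMMA 2.1.** *Let $J$ be one of the intervals, and let $1\le\ell\le L$ be an integer. There is a function $h(\xi,\nu)$, defined for $\xi\in\widetilde J$ and grid points $\nu\notin J$, that is a sum of at most*
$$\varrho=\ell\big(3+2\log_2(6L/\ell)\big)$$
*products $f(\xi)g(\nu)$ and satisfies $|(\omega^{\xi-\nu}-1)h(\xi,\nu)-1|\le9^{-\ell}$.*

*Proof.* Let $c$ be the center of $J$, and let $a=|J|/2\le L$. Call $\nu$ far if its distance from $c$ in $\mathbb R/n\mathbb Z$ is at least $a+\ell$. At most $2\ell$ points outside $J$ are not far. For each of them put $h=1/(\omega^{\xi-\nu}-1)$, at the cost of one product.

Suppose far points exist, so that $a+\ell\le n/2$. Put $\lambda=1+\ell/L$ and
$$t(\xi)=\frac{\tan(\pi(\xi-c)/n)}{\tan(\pi a/n)},\qquad s=\frac{\sqrt\lambda+t}{\sqrt\lambda-t},\qquad \gamma=\frac{\sqrt\lambda+1}{\sqrt\lambda-1}\le\frac{6L}\ell.$$
On $\widetilde J$ we have $|t|\le1$, so $s\in[1/\gamma,\gamma]$. At far points the convexity of the tangent gives $\lambda\le|t|\le\infty$, so $s\in[-\gamma,-1/\gamma]$. Consider
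$$\rho=\prod_{j\in\mathbb Z,\ |j|\le\log_2\gamma}\left(\frac{s-2^j}{s+2^j}\right)^{\ell}.$$
For $s\in[1/\gamma,\gamma]$ every fraction has modulus at most $1$, and one has modulus at most $1/3$. Replacing $s$ by $-s$ inverts $\rho$. Hence $|\rho|\le3^{-\ell}$ on $\widetilde J$ and $|\rho|\ge3^\ell$ at far points.

Since $s$ is a Möbius function of $z=\omega^\xi$, we have $\rho=P(z)/Q(z)$ with coprime polynomials of degree at most $\varrho-2\ell$. For far $\nu$ put $\zeta=\omega^\nu$ and
$$h(\xi,\nu)=\frac{\zeta}{Q(z)P(\zeta)}\cdot\frac{Q(z)P(\zeta)-P(z)Q(\zeta)}{z-\zeta}.$$
The last fraction is a polynomial of degree less than $\varrho-2\ell$ in $z$, which gives the number of products. Moreover, $(z/\zeta-1)h=1-\rho(z)/\rho(\zeta)$. $\square$

For $d\ge2$, the displacement rank of (2.1) can be of order $n^{d-1}$, which is useless for small boxes. We need a bound by the surface of the box.

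**LEMMA 2.2.** *Let $A$ be either matrix in (2.1), and let $\ell,\varrho$ be as above. For each box $B$ there is a matrix $C'$ with*
$$\operatorname{rank}C'\le c_d\,\varrho L^{d-1},\qquad \|C_B-C'\|_{\rm F}\le2^d9^{-\ell}\|C_B\|_{\rm F}.$$

*Proof.* Split the columns $\nu\notin B$ into $2^d-1$ classes according to the set $\Sigma=\{i:\nu_i\notin J_i\}$. Let $h_i$ be the function of Lemma 2.1 for $J_i$. On the class $\Sigma$ define, entry by entry,
$$A^\Sigma=A\prod_{i\in\Sigma}(\omega^{\xi_i-\nu_i}-1),\qquad C'=A^\Sigma\prod_{i\in\Sigma}h_i(\xi_i,\nu_i).$$
Each entry of $C'$ has relative error at most $(1+9^{-\ell})^d-1\le2^d9^{-\ell}$. It remains to bound the rank on each class. Note that $\varrho=O(L)$.

If $A=UF^*$, the entries of row $j$ are
$$\gamma_jN^{-1/2}\prod_{i=1}^d\sum_{k=0}^{n-1}\omega^{k(\xi_i-\nu_i)}.$$
Multiplication by $\omega^{\xi_i-\nu_i}-1$ turns the $i$th sum into $e^{2\pi{\rm i}\xi_i}-1$. So $A^\Sigma$ does not depend on the $\nu_i$ with $i\in\Sigma$. Every row of $C'$ is thus a combination of products of the functions $g(\nu_i)$, $i\in\Sigma$, from Lemma 2.1 with arbitrary functions of the other coordinates. These range over the intervals $J_i$, so the rank is at most
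$$\varrho^{|\Sigma|}(2L)^{d-|\Sigma|}\le c_d\,\varrho L^{d-1}.$$

If $A=FTF^*$, write $T=\sum_ut_u\,Z_{u_1}\otimes\dots\otimes Z_{u_d}$, where the $n\times n$ matrix $Z_u$ has ones at the positions $j-k=u$ and zeros elsewhere. In one variable, summing a geometric series gives
$$(\omega^{\xi-\nu}-1)(FZ_uF^*)_{\xi\nu}=\frac{\operatorname{sgn}u}{n}\,(\omega^{u\nu}-\omega^{u\xi}).$$
Choosing one of the last two terms for each $i\in\Sigma$ splits $A^\Sigma$ into $2^{|\Sigma|}$ matrices. One of them is independent of all $\nu_i$, $i\in\Sigma$, and is treated as before. Each of the others is independent of $\xi_i$ for some $i\in\Sigma$. The columns of its contribution to $C'$ are combinations of products of the functions $f(\xi_i)$ from Lemma 2.1 with functions of the other coordinates of $\xi\in B$. That contribution has rank at most $\varrho(2L)^{d-1}$. $\square$

**THEOREM 2.3.** *Let $A$ be either matrix in (2.1), and let $K\ge\|A\|_{\rm F}/(\sigma\sqrt N)$. For every integer $1\le\ell\le L$,*
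$$\frac{\mathcal E_{\rm bl}-\mathcal E}{N}\le c_d\left(\frac\ell L\log\frac{eL}\ell+81^{-\ell}K^2\right). \tag{2.2}$$
*In particular, for $0<\eta<1$ we have $\mathcal E_{\rm bl}\le\mathcal E+\eta N$ whenever*
$$L\ge L(\eta,K):=\left\lceil\frac{c_d}{\eta}\,\log\frac2\eta\,\log\frac{2+K}\eta\right\rceil. \tag{2.3}$$

*Proof.* If $L>n$, then $\mathcal E_{\rm bl}=\mathcal E$. Otherwise (1.5) and Lemma 2.2 give
$$\beta\le\frac N{L^d}\,c_d\,\varrho L^{d-1}+4^d81^{-\ell}\frac{\|A\|_{\rm F}^2}{\sigma^2},$$
and Theorem 1.1 yields (2.2). Some $\ell=O(\log((2+K)/\eta))$ makes the second term of (2.2) at most $\eta/2$. The first is at most $\eta/2$ once $L/\ell$ is a large enough multiple of $\eta^{-1}\log(2/\eta)$. $\square$

The block size depends on the matrix only through $\|A\|_{\rm F}/\sqrt N$. Neither the inverse nor the spectral norm enters.

## 3. Toeplitz systems

For $d=1$ there are solvers whose number of arithmetic operations is nearly linear at a given accuracy [6], [16], although the precision they need grows with the condition number. For $d\ge2$, the general bounds based on displacement rank [2] are at least $N^{2-1/d}$ operations. Circulant preconditioning relies on properties of a symbol and meets known obstructions [19].

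For $L=1$ and $\sigma\to0$, the block solver of an invertible $T$ is the inverse of Tyrtyshnikov's superoptimal circulant [21]. Theorem 2.3 says that, in the mean square sense, replacing its Fourier multipliers by small blocks makes it nearly optimal for every $T$. The next lemma extends the fast construction of that circulant to blocks.

**LEMMA 3.1.** *For $A=FTF^*$, all the matrices $D_B$ and $A_BA_B^*$ can be obtained from $O(L^d)$ convolutions, entrywise operations, and discrete Fourier transforms of size $O(N)$.*

*Proof.* They are the diagonal blocks of $FTT'^*F^*$, where $T'=(t'_{j-k})$ is $I$ or $T$. It suffices to find, for each $\mu$ with all $|\mu_i|<2L$, the entries
$$(FTT'^*F^*)_{\nu,\nu+\mu}=\frac1N\sum_\delta\omega^{\nu\cdot\delta}\sum_{u-v=\delta}t_u\overline{t'_v}\,\omega^{-\mu\cdot v}\prod_{i=1}^dg_i(u_i,v_i).$$
Here all coordinates of $\delta,u,v$ have modulus less than $n$, and $g_i(u_i,v_i)$ is the sum of $\omega^{-\mu_ik}$ over those $k$ for which $k$, $k+u_i$, $k+v_i$ lie in $\{0,\dots,n-1\}$.

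Put $G_i(m)=\sum_{k=0}^{m-1}\omega^{-\mu_ik}$. For $\delta_i\ge0$,
$$g_i(u_i,v_i)=G_i\big(n-\max(u_i,0)\big)-G_i\big(\max(-v_i,0)\big).$$
For $\delta_i<0$ the roles of $u_i$ and $v_i$ are exchanged. On each of the $2^d$ orthants for $\delta$, the inner sum is therefore a sum of $2^d$ convolutions. After reduction of $\delta$ modulo $n$, the outer sum is a Fourier transform. $\square$

**THEOREM 3.2.** *Let $T$ be any complex $d$-level Toeplitz matrix, let $\sigma>0$ and $0<\eta<1$, and put $L=L(\eta,\|T\|_{\rm F}/(\sigma\sqrt N))$. A linear solver with mean square error at most $\mathcal E+\eta N$ can be constructed in $O(NL^d(L^d+\log N))$ arithmetic operations and applied in $O(N(L^d+\log N))$.*

*Proof.* Take $F^*SF$, where $S$ is the block solver, and use Theorem 2.3 and Lemma 3.1. Formula (1.3) costs $O(|B|^3)$ operations per box. $\square$

Because $\sigma$ enters only through its logarithm, we can afford to make it extremely small. For integer matrices this removes the condition number, since only a small proportion of their nonzero singular values can be tiny. That last observation is due to Lück [15], who used it for $L^2$-Betti numbers.

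Call $\widetilde y$ a *$w$-approximation* of $y$ if $\|\widetilde y-y\|\le2^{-w}\|y\|$. The algorithms below read only $O(w)$ binary digits of each entry of $\widetilde y$, counted from the leading digit of the largest entry. We denote the Moore–Penrose inverse by $T^+$.

**THEOREM 3.3.** *Let $T$ be a $d$-level Toeplitz matrix of order $N=n^d\ge2$ whose entries are Gaussian integers of modulus at most $2^b$, $b\ge1$. Let $0<\varepsilon\le1/2$, and put*
$$w=\lceil c_d\,\varepsilon^{-2}(b+\log N)\rceil,\qquad \theta=N^{-1}+e^{-\varepsilon^2N/8}.$$
*Each of the following can be done deterministically in $Nw^{O(1)}$ bit operations.*

(a) *From a $w$-approximation of $y=Tp$, where $p$ is uniform in a ball, compute $\widehat p$ such that, with probability at least $1-\theta$,*
$$\|\widehat p-T^+y\|\le\varepsilon\|p\|.$$
*For invertible $T$ this reads $\|\widehat p-p\|\le\varepsilon\|p\|$.*

(b) *From a $w$-approximation of a vector $y$ that is itself uniform in a ball, compute $\widehat p$ such that $\|T\widehat p-TT^+y\|\le\varepsilon\|y\|$ with probability at least $1-\theta$.*

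(c) *Compute $\operatorname{rank}T$ with an error of at most $\varepsilon^2N$.*

*Proof.* Put $\eta=\varepsilon^2/48$, $\Lambda=2^bN\ge\|T\|_{\rm F}$, and $\tau=\Lambda^{-1/\eta}$. Up to sign, the product of the nonzero eigenvalues of $T^*T$ is a coefficient of its characteristic polynomial. It is therefore a positive integer. If $m$ singular values lie in $(0,\tau]$, then $1\le\tau^m\Lambda^N$, and hence $m\le\eta N$.

Let $\sigma$ be a power of two between $\tau^2/4$ and $\tau^2$. Since $\sigma^2/\tau^2\le\tau^2\le\eta$, formula (1.2) gives
$$\dim\ker T\le\mathcal E\le\dim\ker T+2\eta N.$$
Let $L$ be the larger of $L(\eta,\Lambda/\sigma)$ and $\lceil8\varepsilon^{-2}\log N\rceil$. We have $\log(\Lambda/\sigma)=O(\varepsilon^{-2}(b+\log N))$, so $L=O(w^3)$. By Theorem 2.3, the block solver $S$ for $FTF^*$ satisfies
$$\dim\ker T\le\mathcal E_{\rm bl}\le\dim\ker T+3\eta N. \tag{3.1}$$

Put $H=F^*SF$, $P=T^+T$, and $X=HT-P=(HT-I)P$. The decomposition $HT-I=X-(I-P)$ is orthogonal for the Frobenius inner product. From (1.1), (3.1), and (1.4) we obtain
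$$\|X\|_{\rm F}^2\le3\eta N=\frac{\varepsilon^2N}{16},\qquad \|X\|^2\le\max(1,N/L^d).$$
Now (1.6) with $t=\varepsilon/2$ shows that, with probability at least $1-\theta$,
$$\|Hy-T^+y\|=\|Xp\|\le\tfrac34\varepsilon\|p\|.$$

It remains to evaluate $Hy$ with error at most $\varepsilon\|p\|/4$. Convolutions and Fourier transforms of size $O(N)$ can be computed to $O(w)$ digits in $Nw^{O(1)}$ bit operations [18]. By Lemma 3.1 we thus find $D_B$ and $A_BA_B^*$ with errors of norm at most $2^{-w}$, and $F\widetilde y$ with relative error at most $2^{-w}$. We solve the resulting small systems in (1.3) exactly, by rational Gaussian elimination, at a cost of $(Lw)^{O(1)}$ each. We then round to $O(w)$ digits and apply $F^*$ to the same accuracy. Since
$$\|D_B\|\le\Lambda,\qquad\|(A_BA_B^*+\sigma^2I)^{-1}\|\le\sigma^{-2},\qquad\|y\|\le\Lambda\|p\|,$$
these errors and the error in $\widetilde y$ change the result by at most $2^{-w}(\Lambda/\sigma)^{O(1)}\|p\|$. This is below $\varepsilon\|p\|/4$ if the constant in $w$ is large enough. Part (a) follows.

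For (b), construct $H$ and $X$ for $T^*$ instead of $T$, and evaluate $H^*y$. Then $TH^*-TT^+=X^*$, so the same estimates apply. The rounding errors acquire one more factor $\Lambda$.

For (c), relations (1.4) and (3.1) show that $\sum_B\operatorname{tr}S_BD_B$ is within $3\eta N$ of $\operatorname{rank}T$. The same approximations give this sum with an error below $\eta N$. $\square$

By scaling, the theorem covers every multilevel Toeplitz matrix stored in $b$-bit fixed point format. Its condition number may be as large as $2^{b(N-1)}$ or more; see Section 5.

## 4. Sampling of trigonometric polynomials

The standard way to solve $Up=y$ is by conjugate gradients, with guarantees that depend on the gaps between the knots [9]. For $d=1$ there is a superfast direct solver [22]. For $d=2$ a hierarchical solver is given in [14], but the ranks involved then grow like $\sqrt N$.

Methods that first compute grid values from nearby samples and then apply a Fourier transform have been proposed repeatedly [11], [12], [17]. In [12] the sparse factor is found by minimizing a Frobenius norm. The next theorem shows that a method of this kind is nearly optimal in the mean for *every* set of knots. Here an exponential or an integer part counts as one arithmetic operation.

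**THEOREM 4.1.** *Let the knots and weights be arbitrary, and let $y=Up+\sigma v$ with independent standard complex Gaussian vectors $p$ and $v$. For $0<\eta<1$ put*
$$K=\sigma^{-1}\Big(\sum_j|\gamma_j|^2\Big)^{1/2},\qquad L=L(\eta/2,K).$$
*In $O((r+N)L^{2d})$ arithmetic operations one can compute a block diagonal matrix $\widetilde S$ such that*
$$\mathbb E\|F^*\widetilde Sy-p\|^2\le\inf_\Psi\mathbb E\|\Psi(y)-p\|^2+\eta N,$$
*where the infimum is over all measurable maps. The same computation gives the infimum with an error of at most $\eta N$. Applying $F^*\widetilde S$ takes $O(rL^d+N\log N)$ operations.*

*Proof.* The infimum is $\mathcal E$. If $L>n$, we compute the optimal solver directly in $O(rN^2+N^3)$ operations. So let $L\le n$. By Theorem 2.3, the block solver $S$ for $A=UF^*$ has $\mathcal E_{\rm bl}\le\mathcal E+\eta N/2$. The only difficulty is that a box may contain very many knots.

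Let $\nu_B$ be the first grid point of $B$. For a knot assigned to $B$, with position $\xi=nx_j$, write
$$e^{2\pi{\rm i}k\cdot x_j}=\omega^{k\cdot\nu_B}\prod_{i=1}^d\exp\Big(2\pi{\rm i}\,\frac{k_i}n\,(\xi_i-\nu_{B,i})\Big).$$
The exponents are imaginary and have modulus at most $4\pi L$. Replace each exponential by the first $70L$ terms of its Taylor series, with error at most $(4\pi L)^{70L}/(70L)!\le2^{-70L}$. This produces a matrix $\widetilde U$. If the constant in (2.3) is large enough, then $\widetilde A=\widetilde UF^*$ satisfies
$$\sigma^{-1}\|A-\widetilde A\|_{\rm F}\le2^{d-70L}K\sqrt N\le\Delta:=\eta\sqrt N/10.$$

Let $\widetilde S$ be the block solver for $\widetilde A$, and let $\widetilde R$ be (1.1) for $\widetilde A$. By (1.4), both $S$ and $\widetilde S$ have norm at most $1/\sigma$. At either matrix, $R^{1/2}$ and $\widetilde R^{1/2}$ therefore differ by at most $\Delta$. Hence
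$$\mathcal E_{\rm bl}^{1/2}\le R(\widetilde S)^{1/2}\le\widetilde R(\widetilde S)^{1/2}+\Delta\le\widetilde R(S)^{1/2}+\Delta\le\mathcal E_{\rm bl}^{1/2}+2\Delta.$$
Since $\mathcal E_{\rm bl}\le N$, we get $R(\widetilde S)\le\mathcal E+\eta N$ and $|\widetilde R(\widetilde S)-\mathcal E|\le\eta N$. The number $\widetilde R(\widetilde S)$ is given by (1.4).

Finally we count operations. The rows of $\widetilde U$ assigned to $B$ factor as $V_BW\operatorname{diag}(\omega^{k\cdot\nu_B})$. Here $W=((k/n)^\alpha)_{\alpha,k}$ has $q=(70L)^d$ rows and does not depend on $B$. Thus
$$\widetilde A_B\widetilde A_B^*=V_BWW^*V_B^*,\qquad \widetilde D_B=V_BH_B,$$
where $H_B$ consists of the columns of $WF^*$ with indices in $B-\nu_B\subset[0,2L)^d$. These columns and $WW^*$ are computed once, in $O(Nq^2)$ operations. Then
$$\widetilde S_B=H_B^*\big(V_B^*V_BWW^*+\sigma^2I\big)^{-1}V_B^*$$
costs $O(r_Bq^2+q^3)$ operations for a box with $r_B$ knots. There are at most $N/L^d$ boxes, and $\widetilde S$ has at most $(2L)^d$ nonzero entries per column. $\square$

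For unit weights, $K^2$ is the sampling ratio $r/N$ times the signal-to-noise ratio $N/\sigma^2$ of one sample. If these two ratios and $\eta$ are fixed, the whole reconstruction costs $O(r+N)$ operations and one FFT, whatever holes and clusters the knots have. The theorem also gives an equally cheap two-sided test of how well a given knot set determines a random polynomial.

## 5. Limitations

Our costs are polynomial in $1/\varepsilon$, not in $\log(1/\varepsilon)$, and we have not tried to make the exponents practical. Without a bound on the condition number, polynomial dependence cannot be avoided.

**THEOREM 5.1.** *Let $b\ge1$ be an integer, $0<\varepsilon\le1/2$, $m=\lfloor1/(2\varepsilon^2)\rfloor$, and $w\le b(m-1)-1$. Let $n\to\infty$ through multiples of $m$, and let $p$ be uniform in a ball. There are invertible $d$-level Toeplitz matrices $T$ with integer entries of modulus at most $2^b$, and $w$-approximations of $Tp$, from which no method achieves $\|\widehat p-p\|\le\varepsilon\|p\|$ with probability above $1/2+o(1)$.*

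*Proof.* Let $Z$ be the lower shift of order $N$, and put $T=I-2^bZ^{N/m}$. The lexicographic numbering of $\Gamma$ is linear in the coordinates, so $T$ is $d$-level Toeplitz. It is a direct sum of $N/m$ bidiagonal matrices of order $m$, with diagonal $1$ and subdiagonal $-2^b$. Each has $m-1$ singular values of size at least $2^b-1\ge1$. Testing on $(2^{b(j-m)})_{j=1}^m$ shows that the remaining one is at most $2^{-b(m-1)}$.

Let $P$ project onto the right singular vectors of these $N/m$ small singular values. Then $\|Pp\|^2/\|p\|^2\to1/m\in[2\varepsilon^2,1/2]$ in probability. So the event
$$\varepsilon\|p\|<\|Pp\|\le2\|(I-P)p\|$$
has probability $1-o(1)$. On this event $\widetilde y=T(I-P)p$ is a $w$-approximation of $Tp$, because $\|Tp\|\ge\|(I-P)p\|$.

The reflection $p\mapsto p-2Pp$ preserves the distribution, the event, and $\widetilde y$. It moves $p$ by more than $2\varepsilon\|p\|$. No output is correct for both vectors. $\square$

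Thus the precision in Theorem 3.3(a) is of optimal order when $b\ge\log N$ and $\varepsilon$ is small. The same argument for $T=I-2^bZ$ shows that a method correct for *every* $p$ needs $w>b(N-1)-1$, that is, data of about $bN^2$ digits. So the randomness of $p$ cannot be dropped.

Next we show that the block size is sharp for sampling. If $L^4\le K\le e^L$, then (2.2) with $\ell=\lceil\log K\rceil$ gives an upper bound of the same order as the following lower bound.

**THEOREM 5.2.** *Let $L\ge36$ and $L^4\le K\le e^L$, and let $2L$ divide $n$. There are $r=N$ knots such that, with unit weights and $\sigma=\sqrt N/K$,*
$$\frac{\mathcal E_{\rm bl}-\mathcal E}N\ge\frac1{160}\,\frac{\log K}L\,\log\frac{4L}{\log K}.$$

*Proof.* First let $d=1$ and $n=2L$. Put $m=(\log K)/40$. Define integers $a_1=1<a_2<\cdots$ by taking $a_{i+1}$ minimal with $u_{i+1}\ge e^{1/m}u_i$, where $u_i=a_i+1/4$. Let $k$ be the number of $a_i\le L/2$. Minimality gives
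$$u_{i+1}+m\le e^{1/m}u_i+1+m\le e^{1/m}(u_i+m).$$
Since $\log K\ge14$, we have $u_1+m\le(\log K)/8$. From $u_{k+1}>L/2$ we conclude that
$$k\ge m\log\frac{4L}{\log K}. \tag{5.1}$$

Start with knots at all integer positions. For $i\le k$, move the knot at $a_i$ to $-a_i-1/2$, which lies in the other cell. The columns $a_1,\dots,a_k$ of the first diagonal block now vanish, so $\mathcal E_{\rm bl}\ge k$.

To bound $\mathcal E$, order the rows and columns so that
$$N^{-1/2}A=\begin{pmatrix}I&0\\Y&C\end{pmatrix},\qquad C_{ij}=\frac{-2\zeta_j}{n(z_i-\zeta_j)},\qquad z_i=\omega^{-a_i-1/2},\quad\zeta_j=\omega^{a_j}.$$
The last $k$ rows are orthonormal, so $\|Y\|\le1$. With $\alpha_i=\pi u_i/n$, the formula for the inverse of a Cauchy matrix gives
$$|(C^{-1})_{ji}|=n\,\Pi_i\Pi_j\,\frac{\sin2\alpha_i\,\sin2\alpha_j}{\sin(\alpha_i+\alpha_j)},\qquad \Pi_i=\prod_{l\ne i}\frac{\sin(\alpha_i+\alpha_l)}{\sin|\alpha_i-\alpha_l|}.$$
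The first fraction is at most $1$, because $\sin2\alpha_i\sin2\alpha_j\le\sin^2(\alpha_i+\alpha_j)$. Since $\sin t/t$ decreases on $(0,\pi)$, the $l$th factor of $\Pi_i$ is at most $(u_i+u_l)/|u_i-u_l|\le\coth(|i-l|/(2m))$. Hence
$$\log\Pi_i\le4m\int_0^\infty\log\coth t\,dt=\frac{\pi^2m}2\le5m.$$
It follows that $\|C^{-1}\|\le kne^{10m}\le L^2K^{1/4}$ and $\sqrt N\|A^{-1}\|\le3L^2K^{1/4}$. Therefore
$$\mathcal E/N\le\sigma^2\|A^{-1}\|^2\le9L^4K^{-3/2}\le\frac1{4L}.$$
As $\mathcal E_{\rm bl}/N\ge k/(2L)$ and $k\ge1$, the difference is at least $k/(4L)$. Now (5.1) gives the claim.

For $n=2Lq$, repeat the positions with period $2L$. Sort the frequencies by their residues modulo $q$, and take a Fourier transform over the $q$ periods. This turns $N^{-1/2}U$ into a direct sum of $q$ copies of the normalized sampling matrix for one period, each multiplied by a unitary diagonal matrix. So $\mathcal E/N$ is unchanged, and so is the proportion of moved knots. For $d>1$, take the product with full grids in the other directions. $\square$

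## 6. Example

A random solution does not by itself make the usual iterations fast. Let $d=1$, let $Z$ be the lower shift, and put $T=(I+Z)^b$ with a positive integer $b$. This Toeplitz matrix has determinant $1$ and integer entries at most $2^b$. Let $p$ be uniform in a ball.

After $m$ steps from the zero vector, unpreconditioned CGNR, CGNE, and LSQR have the error $q(4^{-b}T^*T)p$, where $q$ is a polynomial with $\deg q\le m$ and $q(0)=1$. Let $\mu$ be the distribution of $\cos^{2b}\phi$, with $\phi$ uniform on $[0,\pi/2]$. By the Avram–Parter theorem [4] and concentration on the sphere, the numbers $\langle(4^{-b}T^*T)^jp,p\rangle/\|p\|^2$ converge in probability to the moments of $\mu$ as $N\to\infty$. The moment matrices of $\mu$ are positive definite. So for fixed $m$ the least squared relative error converges in probability to $\min_q\int|q|^2d\mu$.

The measure $\mu$ has density at least $1/(\pi b)$ on $(0,1)$ and gives mass $1/2$ to $[0,2^{-b}]$. Suppose that $\int|q|^2d\mu\le1/8$. Then $|q|\le1/2$ somewhere in $[0,2^{-b}]$, and $\int_0^1|q|^2dx\le\pi b/8$. The inequalities of Nikolskii and Markov on $[0,1]$ read $\|q\|_\infty\le(m+1)\|q\|_2$ and $\|q'\|_\infty\le2m^2\|q\|_\infty$. Together with $q(0)=1$ they give
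$$m^2(m+1)\ge\frac{2^b}{\sqrt{2\pi b}}.$$
A relative error of $1/3$ therefore takes exponentially many steps in $b$. For $b=64$ and large $N$, it takes more than $9\cdot10^5$.

The cost in Theorem 3.3 is polynomial in $b$. For this banded matrix, Theorem 1.1 even applies without the Fourier transform. Let $20b$ divide $N$, and split the rows and columns into consecutive groups of length $20b$. Each $C_B$ has rank at most $b$, so $2\beta\le N/10$ for every $\sigma$. Since $\mathcal E\to0$ as $\sigma\to0$, a single application of the block solver with small $\sigma$ has root mean square relative error below $1/3$.
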